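# Online Multi-Armed Bandit: The Price of Noise Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online bandit problem of Roy, Thirumalai and Zurier, $N$ Bernoulli bandits with i.i.d. means arrive one at a time. The player has $K$ pulls and cannot return to a bandit after leaving it. If every mean were visible on arrival, the optimal loss would be $K\beta_N$, where $\beta_N$ is a classical stopping value. We ask how much more is lost because the means must be learned, and find that the answer grows in steps. For uniform means and $K=\lfloor N^\alpha\rfloor$ with $\alpha>2$, the optimal loss is
$$K\beta_N+(\lfloor\alpha\rfloor-1)\frac N3+o(N).$$
Between the jumps, every optimal strategy leaves almost every bandit it tries after exactly $\lfloor\alpha\rfloor-1$ losses. We find the shape of each jump, extend the result to bounded densities with a power law at zero, and obtain the sharp excess loss for all superpolynomial $K$. We also prove a staircase for the classical problem, where returning is allowed: for uniform means and non-integer $\alpha>2$, the optimal Bayesian regret is $(\lfloor\alpha\rfloor-1+o(1))N$.

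## 1 Introduction

In a multi-armed bandit problem, a player divides $K$ pulls among $N$ bandits of unknown quality. Here each bandit is a coin, each head is a unit of loss, and the means of the coins are drawn independently from a known distribution $F$. The following versions of the problem are the closest to ours.

- In the *classical problem with $N$ fixed*, the optimal Bayesian regret is asymptotic to a constant times $\log^2K$ under regularity conditions (Lai [8]). Hu and Wei [6] studied a fixed number of bandits that must be visited in order, using one-sided sequential tests.
- In the *many-armed problem*, $N$ grows with $K$. For uniform means and $N<\sqrt K$, Bayati, Hamidi, Johari and Khosravi [1] place the Bayesian regret between $\Omega(N)$ and $O(N\log^2K)$. For Gaussian bandits with $N=K^{\zeta}$, Chan and Hu [5] show that the Lai–Robbins constant is multiplied by $1-\zeta$, which is continuous in the exponent.
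- In the *infinite-armed problem* with uniform means, the optimal loss is asymptotic to $\sqrt{2K}$ (Berry et al. [2], Bonald and Proutière [3]). Chan and Hu [4] treat more general payouts. A typical rejected coin costs one head.
- In the *online problem* of Roy, Thirumalai and Zurier [10], the $N$ bandits are streamed. The player may pull the current bandit or leave it forever, and the last bandit receives all remaining pulls. For uniform means and $K\ge N^2$, they place the optimal loss asymptotically between $2K/N$ and $6K/N$. They remark without proof that the constant is $2$ when $K=N^{2+\epsilon}$.

### 1.1 Our Problem

The lower bounds in [10] come from *fixed payout bandits*, which pay exactly their mean and so reveal it in one pull. We ask how much more a Bernoulli stream costs than a fixed payout stream.

For uniform means, the answer is in the table below. The middle columns give the optimal loss minus $K\beta_N$. The last column gives the optimal regret when returning is allowed. Every entry is correct up to $o(N)$.

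| Number of pulls | Online, fixed payout | Online, Bernoulli | Classical, Bernoulli |
|---|---|---|---|
| $N^2\ll K\ll N^3$ | $N/6$ | $N/3$ | $N$ |
| $N^3\ll K\ll N^4$ | $N/6$ | $2N/3$ | $2N$ |
| $N^{j+1}\ll K\ll N^{j+2}$ | $N/6$ | $jN/3$ | $jN$ |

Thus the threshold $K=N^2$ of [10] is the first of infinitely many. To our knowledge, neither the steps nor the sharp constants were known for Bernoulli bandits in either model.

#### 1.1.1 Motivation

The leading term of the loss says little about how to play, since many strategies attain it. The next term determines how an optimal strategy treats a typical bandit (Corollary 3.9).

Our strategies borrow three ideas. Quick rejection followed by a careful test comes from [3, 4]. Weighing the cost of one more look against the expected improvement is the reservation principle of Weitzman [11]. The boundary of our test, and the change of measure used for very large $K$, follow Lai [8]. We prove the estimates we need, since they must hold uniformly as the best means approach zero.

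#### 1.1.2 An Application to Crowdsourcing

In [10], bandits also model workers, and heads model mistakes. Our results then say how many mistakes a new worker should be allowed. With $N$ workers of uniformly distributed ability and $N^{2.5}$ tasks, almost every worker tried should be dismissed after one mistake. With $N^{3.5}$ tasks the number is two, and with $N^{4.5}$ tasks it is three.

### 1.2 Notation and Definitions

Throughout, $F$ is a CDF with a bounded density $F'$ on $[0,1]$, and
$$F'(x)\sim cmx^{m-1}\quad\text{as }x\downarrow0,$$
for some real $c>0$ and $m\ge1$. Put $\gamma=1+1/m$. The uniform distribution has $c=m=1$ and $\gamma=2$.

For a single bandit, $p\sim F$ is its mean and $H_t$ is the number of heads in its first $t$ flips. We regard the whole sequence of flips as generated in advance. We write $\Pr_p$ and $\mathbb E_p$ when $p$ is fixed. Constants in $O(\cdot)$ may depend on $F$ and on the integer $j$ below, and those in $O_\epsilon(\cdot)$ also on $\epsilon$. Auxiliary parameters are held fixed in $o(\cdot)$ terms.

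Under the uniform distribution, $H_S$ is uniform on $\{0,\dots,S\}$. Since $F'$ is bounded, it follows that
$$\Pr(H_S\le j)=O(1/S).\tag{1}$$

**Definition 1 (Excess loss).** Let $\beta_1=\mathbb E p$ and $\beta_{n+1}=\mathbb E\min(p,\beta_n)$, as in [9, 10]. The *excess loss* of a strategy is its expected total loss minus $K\beta_N$. We write $R(N,K)$ for the least excess loss on Bernoulli bandits.

We have $\beta_n-\beta_{n+1}=\int_0^{\beta_n}F(x)\,dx$. Hence $\beta_n\downarrow0$ and $\beta_{n+1}^{-m}-\beta_n^{-m}\to c/\gamma$, which gives the known asymptotic
$$F(\beta_n)\sim\gamma/n.\tag{2}$$

**Definition 2 (Rules).** A *rule* is a stopping time $\tau\in\{0,1,\dots,\infty\}$ for the flips of one bandit. Its *regret against $b$ over $k$ flips* is
$$\mathbb E\big[(p-b)^+\min(\tau,k)+(b-p)^+(k-\tau)^+\big].$$
The least such regret is $r(b,k)$.

**Definition 3 (Words).** For $j\ge1$, a *$j$-word* $u$ is a finite sequence of outcomes that ends with its $j$th head. The flips begin with $u$ with probability $P(u)=\int p^j(1-p)^{|u|-j}\,dF$. Define
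$$g_j(\lambda)=\sum_{j\text{-words }u}\min\{\lambda,P(u)\},\qquad \lambda_i(b)=K\int_0^b(b-p)p^i\,dF(p)\quad(i\ge0).$$

The numbers $P(u)$ sum to $1$. So $g_j$ is continuous, $g_j(0)=0$, and $g_j(\lambda)=1$ exactly when $\lambda\ge\mathbb E p^j$.

**Example 1.** For uniform $F$ there are $\binom{t-1}{j-1}$ $j$-words of length $t$. They are equally likely and have total probability $\frac{j}{t(t+1)}$. Therefore
$$g_j(\lambda)=\sum_{t\ge j}\min\left\{\binom{t-1}{j-1}\lambda,\ \frac j{t(t+1)}\right\},\qquad\lambda_j(b)=\frac{Kb^{j+2}}{(j+1)(j+2)}.$$

We begin with the uniform case, where the constants are simplest.

## 2 Polynomial Horizon: Uniform Case

An informal calculation locates the steps. With $n$ bandits still to come, a bandit is worth keeping if its mean is below $b=\beta_n\approx2/n$. Suppose its first $j$ flips are heads. Its posterior density is $(j+1)p^j$, so leaving forgoes an expected gain of $Kb^{j+2}/(j+2)$. Waiting for one more head costs about $1$, and reduces that risk by a factor of order $b$. Heads come in whole numbers, so the right number to wait for rises by one each time $K$ grows by a factor of order $N$.

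**Theorem 2.1 (The uniform staircase).** *Let $F$ be uniform and fix $j\ge1$. Suppose $N\to\infty$, $K/N^{j+1}\to\infty$ and $K/N^{j+2}\to\kappa\in[0,\infty)$. Then*
$$\frac{R(N,K)}N\to\frac j3+\int_0^1x^2\,g_j\!\left(\frac{\kappa\,(2/x)^{j+2}}{(j+1)(j+2)}\right)dx.$$
*The integral vanishes at $\kappa=0$, and equals $1/3$ exactly when $\kappa\ge(j+2)/2^{j+2}$. In particular, for every real $\alpha>2$,*
$$R(N,\lfloor N^\alpha\rfloor)\sim(\lfloor\alpha\rfloor-1)N/3.$$

*Proof.* The limit is Theorem 3.1 below with $c=m=1$. The argument of $g_j$ is smallest at $x=1$, and $g_j(\lambda)=1$ exactly when $\lambda\ge1/(j+1)$. This gives the threshold for $\kappa$. For non-integer $\alpha$, take $j=\lfloor\alpha\rfloor-1$ and $\kappa=0$. For integer $\alpha$, take $j=\alpha-2$ and $\kappa=1$. ∎

For example, the rise from $N/3$ to $2N/3$ is complete at $K=\frac38N^3$.

## 3 Polynomial Horizon: General Distributions

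Fix an integer $j\ge1$. We say that we are in *regime $j$* if
$$N\to\infty,\qquad \frac K{N^{1+j/m}}\to\infty,\qquad\frac K{N^{1+(j+1)/m}}\to\kappa\in[0,\infty).$$
Every sequence with $N^\gamma\ll K\le N^{O(1)}$ has a subsequence in some regime. In regime $j$ we have $K\beta_N/N\to\infty$. Moreover, whenever $NF(b)\to y\in(0,\infty)$, integration gives
$$\lambda_{j-1}(b)\to\infty,\qquad\lambda_j(b)\to\Lambda(y):=\frac{\kappa\,m\,y\,(y/c)^{(j+1)/m}}{(m+j)(m+j+1)}.\tag{3}$$

**Theorem 3.1 (The staircase).** *In regime $j$,*
$$\frac{R(N,K)}N\to\frac j{\gamma+1}+\int_0^1x^\gamma\,g_j\big(\Lambda(\gamma/x)\big)\,dx.$$

### 3.1 Lower bounds on optimal strategies

Label each bandit by the number that follow it, so that they arrive in the order $N-1,\dots,0$. Let $k_n$ be the number of flips left when bandit $n$ arrives, with $k_n=0$ if it never does. Let $\tau_n$ be the number of flips it receives. Thus $k_{N-1}=K$, $k_{n-1}=k_n-\tau_n$ and $\tau_0=k_0$. For $n\ge1$, put
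$$X_n=(p_n-\beta_n)^+\tau_n+(\beta_n-p_n)^+(k_n-\tau_n).$$

**Lemma 3.2 (Decomposition).** *For Bernoulli or fixed payout bandits, the excess loss of any strategy equals $\sum_{n=1}^{N-1}\mathbb EX_n$. If $N\to\infty$ and this sum is $o(K\beta_N)$, then uniformly in $n$,*
$$\mathbb Ek_n/K\ge(n/N)^\gamma-o(1).\tag{4}$$

*Proof.* Checking both signs of $p_n-\beta_n$ gives
$$X_n=p_n\tau_n+\beta_nk_{n-1}-k_n\min(p_n,\beta_n).$$
Since $p_n$ is independent of $k_n$, the expected loss on bandit $n\ge1$ is
$$\mathbb E[p_n\tau_n]=\mathbb EX_n+\beta_{n+1}\mathbb Ek_n-\beta_n\mathbb Ek_{n-1}.$$
The expected loss on bandit $0$ is $\beta_1\mathbb Ek_0$. The sum telescopes, proving the first claim.

Fix $\delta>0$. Splitting according to whether $p_n\le(1+\delta)\beta_n$ gives
$$\mathbb E\tau_n\le F((1+\delta)\beta_n)\,\mathbb Ek_n+\frac{\mathbb EX_n}{\delta\beta_N}.$$
Iterating this in $k_{n-1}=k_n-\tau_n$, we get
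$$\frac{\mathbb Ek_n}K\ge\prod_{i=n+1}^{N-1}\big(1-F((1+\delta)\beta_i)\big)-\frac{\sum_i\mathbb EX_i}{\delta K\beta_N}.$$
By (2), the product is $(n/N)^{\gamma(1+\delta)^m}+o(1)$ uniformly for $n\ge\eta N$, for any fixed $\eta>0$. Let $\delta$ and $\eta$ tend to $0$. ∎

The next lemma removes the dependence on the random number of remaining flips.

**Lemma 3.3 (Reduction to one bandit).** *If $N\to\infty$ and $R(N,K)=o(K\beta_N)$, then for each fixed $\eta\in(0,1)$,*
$$R(N,K)\ge(1-o(1))\sum_{\eta N\le n<N}(n/N)^\gamma\,r(\beta_n,K).$$

*Proof.* The regret of a rule over $k$ flips is the sum over $t\le k$ of
$$\mathbb E\big[(p-b)^+1_{\tau\ge t}+(b-p)^+1_{\tau<t}\big].$$
Take an optimal rule and a step $t$ whose term is at most the average. Perform that step twice, ignoring the extra outcome. This shows $r(b,k+1)\le(1+1/k)\,r(b,k)$. Hence $r(b,k)\ge(k/K)\,r(b,K)$ for $k\le K$.

Now condition on the earlier bandits and on the strategy's internal randomness. The strategy then acts on bandit $n$ as a rule with horizon $k_n$. So $\mathbb EX_n\ge r(\beta_n,K)\,\mathbb Ek_n/K$, and Lemma 3.2 finishes the proof. ∎

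We state the one-bandit bound with a second threshold $b'$, which is needed only in Section 5.

**Lemma 3.4 (Counting heads).** *Let $0<b\le b'\le1$ and $1\le S\le K$, and put $\theta=(1-S/K)(1-b)^S$. For a deterministic rule $\tau$, let*
$$\rho=\mathbb E\big[(p-b')^+\min(\tau,K)+(b-p)^+(K-\tau)^+\big].$$
*If the rule can leave within $S$ flips having seen fewer than $j$ heads, then $\rho\ge\theta\lambda_{j-1}(b)$. Otherwise,*
$$\rho\ge j+\theta g_j(\lambda_j(b))-b'S-O(1/S).$$

*Proof.* Suppose the rule leaves after a particular sequence of at most $S$ outcomes containing $i$ heads. That sequence contributes at least
$$(K-S)\int_0^b(b-p)p^i(1-p)^S\,dF\ge\theta\lambda_i(b)\tag{5}$$
to the second term of $\rho$. Since $\lambda_i(b)$ decreases in $i$, the first claim follows.

For the second, let $U$ be the set of $j$-words of length at most $S$. Let $U_1$ consist of those $u\in U$ for which the rule leaves, within $S$ flips, after $u$ followed by zero or more tails. By (5), the second term of $\rho$ is at least $\theta\lambda_j(b)|U_1|$.

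The first term is at least $\mathbb E[p\min(\tau,S)]-b'S$. By Wald's identity, this equals $\mathbb EH_{\min(\tau,S)}-b'S$. On the event $H_S>j$, the flips begin with a unique $u\in U$. The rule then sees at least $j$ heads within $S$ flips, and at least $j+1$ if $u\notin U_1$. By (1),
$$\rho\ge j+\sum_{u\in U\setminus U_1}P(u)+\theta\lambda_j(b)|U_1|-b'S-O(1/S).$$
Each $u\in U$ contributes at least $\theta\min\{\lambda_j(b),P(u)\}$. The $j$-words outside $U$ have total probability $O(1/S)$. ∎

*Proof of the lower bound in Theorem 3.1.* It suffices to consider subsequences on which $R(N,K)=O(N)$, so Lemma 3.3 applies. By (2), (3) and Lemma 3.4 with $b=b'=\beta_n$,
$$r(\beta_n,K)\ge j+g_j\big(\Lambda(\gamma N/n)\big)-O(1/S)-o(1)$$
uniformly for $\eta N\le n<N$. Lemma 3.3 now gives a Riemann sum for the stated limit. Let $N\to\infty$, and then let $S\to\infty$ and $\eta\to0$. ∎

### 3.2 An asymptotically optimal strategy for Bernoulli bandits

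Most bandits will be rejected within a few flips. The rest face a careful test, which is constructed in Appendix A.1.

**Lemma 3.5 (The test).** *Let $0<\epsilon\le1/4$, $0<b<1$ and $K\ge2/b$. There is a rule $\sigma$ with the following properties, where $C(p)=(p-b)\,\mathbb E_p\min(\sigma,K)$.*

*(a) Both $\sup_{p\le b}\Pr_p(\sigma<\infty)$ and $K\,\mathbb E[(b-p)^+1_{\sigma<\infty}]$ are $O_\epsilon(K^{-\epsilon}\log K)$.*

*(b) $\int_b^1C\,dF=O_\epsilon(\log^2K)$.*

*(c) If $b$ is small enough in terms of $\epsilon$ and $F$, then*
$$C(p)\le(1+O(\epsilon))\frac{\log K}{\log(1/b)}+O_\epsilon(1)\quad\text{for }p\ge b^\epsilon,$$
$$\int_b^{b^\epsilon}C\,dF\le(1+O(\epsilon))\frac m2F(b)\log^2K+O_\epsilon(b^\epsilon\log K).$$

**Lemma 3.6 (From rules to a strategy).** *Let $N\to\infty$ with $K\beta_N\to\infty$, and fix $\eta\in(0,1)$. For each $\eta N\le n<N$, take a rule with regret $\rho_n$ against $\beta_n$ over $K$ flips. Suppose its probability of never leaving is at least $(1-o(1))F(\beta_n)$, uniformly in $n$. Then*
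$$R(N,K)\le(1+o(1))\sum_{\eta N\le n<N}(n/N)^\gamma\rho_n+O(\eta)\left(\frac{N\log K}{\log N}+\log^2K\right).$$

*Proof.* Use the given rules until the flips run out. For $1\le n<\eta N$, use the test with $b=\beta_n$ and $\epsilon=1/4$. By Lemma 3.5 and (2), the test also stays forever with probability at least $(1-o(1))F(\beta_n)$, and its regret is
$$\rho_n=O\left(\frac{\log K}{\log(n+1)}+\frac{\log^2K}n\right).$$

We have $X_n=0$ unless all earlier rules stop. By independence, $\mathbb EX_n\le w_n\rho_n$, where
$$w_n=\prod_{i=n+1}^{N-1}\big(1-(1-o(1))F(\beta_i)\big).$$
By (2), $w_n\le(1+o(1))(n/N)^\gamma$ for $n\ge\eta N$. Since $\gamma>1$, the $i$th factor is at most $1-1/i$ for all $i$ beyond a constant. Hence $w_n=O(n/N)$ for every $n\ge1$. Each of the terms with $n<\eta N$ is therefore $O(\log K/\log N+\log^2K/N)$. ∎

**Lemma 3.7 (The optimal rule).** *In regime $j$, fix $S>j$ and $\eta>0$, and let $b=\beta_n$ with $\eta N\le n<N$. Consider the following rule.*

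1. *During the first $S$ flips, leave if the outcomes so far form a $j$-word $u$ with $P(u)>\lambda_j(b)$, or if a $(j+1)$st head appears.*
2. *If the bandit survives these flips, run the test with $\epsilon=1/4$ on the subsequent flips.*

*Uniformly in $n$, this rule has regret at most $j+g_j(\lambda_j(b))+O(1/S)+o(1)$ against $b$ over $K$ flips. It stays forever with probability at least $(1-o(1))F(b)$.*

*Proof.* Let $U_1$ be the set of $j$-words at which step 1 leaves. The expected number of heads in step 1 is at most $j+\sum_{u\notin U_1}P(u)$, where the sum is over $j$-words. This bounds the contribution of step 1 to the first term of the regret.

Leaving during step 1 contributes at most $\lambda_j(b)|U_1|+2^S\lambda_{j+1}(b)$ to the second term. Here $\lambda_{j+1}(b)\le b\lambda_j(b)=o(1)$. By (1) and the choice of $U_1$, step 1 costs at most $j+g_j(\lambda_j(b))+O(1/S)+o(1)$ in total.

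By Lemma 3.5(a), step 2 costs at most
$$o(1)+\int_b^1\Pr\nolimits_p(H_S\le j)\,C(p)\,dF.$$
In regime $j$ we have $\log K=O(\log(1/b))$. So Lemma 3.5(c) gives $C(p)=O(1)$ for $p\ge b^{1/4}$, and bounds the rest of the integral by $o(1)$. By (1), step 2 costs $O(1/S)+o(1)$.

Finally, a bandit with $p\le b$ shows $S$ tails and then survives the test with probability at least $1-bS-o(1)$. ∎

*Proof of the upper bound in Theorem 3.1.* Insert these rules into Lemma 3.6, whose error term is $O(\eta N)$ in regime $j$. Apply (2) and (3). Let $N\to\infty$, and then let $S\to\infty$ and $\eta\to0$. ∎

### 3.3 Fixed payout bandits and the form of optimal strategies

**Corollary 3.8 (The price of noise).** *If $N\to\infty$ and $K/N^\gamma\to\infty$, the least excess loss on fixed payout bandits is asymptotic to $\beta_1N/(\gamma+1)$. Hence in regime $j$ with $\kappa=0$, the optimal Bernoulli loss exceeds the optimal fixed payout loss by*
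$$\frac{j-\beta_1}{\gamma+1}N+o(N).$$

*Proof.* Pull each bandit once, and stay if $p_n\le\beta_n$. This reaches bandit $n$ with probability $(n/N)^\gamma+o(1)$, and the conditional mean of $X_n$ is then at most $\beta_1$. This gives the upper bound.

Any strategy either pulls bandit $n$ or skips it. So the conditional mean of $X_n$ is at least
$$\frac{k_n}K\min\{\mathbb E(p-\beta_n)^+,\ \lambda_0(\beta_n)\}.$$
For $n\ge\eta N$, the minimum tends to $\beta_1$ uniformly. Apply (4) and let $\eta\to0$. ∎

**Corollary 3.9 (Exactly $j$ heads).** *In regime $j$ with $\kappa=0$, take any strategy whose loss is within $o(N)$ of optimal. In expectation it flips $\Theta(N)$ bandits, and only $o(N)$ of these show a total number of heads different from $j$.*

*Proof.* Fix $\eta$ and $S$, and consider only $n\ge\eta N$. Call bandit $n$ *regular* if $k_n\ge\eta K$ and the rule it faces cannot leave within $S$ flips with fewer than $j$ heads. Given the strategy's randomness, this is decided before the bandit is flipped. Let $I_n$ be the indicator of regularity.

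If $k_n\ge\eta K$ and $I_n=0$, the calculation (5) shows that $X_n$ has conditional mean at least $(\eta-o(1))\lambda_{j-1}(\beta_n)\to\infty$. The expected number of such $n$ is therefore $o(N)$. Since $\Pr(k_n\ge\eta K)\ge\mathbb Ek_n/K-\eta$, (4) gives
$$\sum_n\mathbb EI_n\ge\left(\frac1{\gamma+1}-2\eta-o(1)\right)N.$$
Regular bandits are flipped, so this proves the first claim.

Let $Z_n$ count the heads in the first $\min(\tau_n,S)$ flips of bandit $n$. Then $\mathbb EZ_n\le\mathbb EX_n+S\beta_n$, so Theorem 3.1 gives $\sum_n\mathbb E(Z_n-jI_n)\le(2j\eta+o(1))N$. Also $Z_n\ge jI_n$ unless the bandit has $H_S\le j$. By (1),
$$\sum_n\mathbb E(Z_n-jI_n)^+\le O(\eta+1/S)N+o(N).$$

A regular bandit with $H_S>j$ and $Z_n\le j$ shows exactly $j$ heads in total. An irregular bandit that is flipped contributes at least $\beta_1$ to the last sum, in conditional expectation. So the expected number of exceptions, including those with $n<\eta N$, is $O(\eta+1/S)N+o(N)$. Let $S\to\infty$ and $\eta\to0$. ∎

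## 4 Superpolynomial Horizon Case

When $K$ exceeds every power of $N$, a single step is negligible compared with the height of the staircase. A second cost also appears, from bandits whose means lie very close to their thresholds. Put
$$Q(b)=\frac{\log K}{\log(1/b)}+\frac m2F(b)\log^2K.$$

**Lemma 4.1.** *If $b\to0$ and $\log K/\log(1/b)\to\infty$, then $r(b,K)\ge(1-o(1))Q(b)$.*

The proof is in Appendix A.2.

**Theorem 4.2 (All larger horizons).** *If $N\to\infty$ and $\log K/\log N\to\infty$, then*
$$R(N,K)\sim\frac m{\gamma+1}\cdot\frac{N\log K}{\log N}+\frac m2\log^2K.$$

*Proof.* Call the right side $G$. By (2), $\log(1/\beta_n)\sim(\log N)/m$ uniformly for $\eta N\le n<N$. Since $\int_0^1x^\gamma dx=1/(\gamma+1)$ and $\int_0^1\gamma x^{\gamma-1}dx=1$, we get
$$\sum_{\eta N\le n<N}(n/N)^\gamma Q(\beta_n)=(1+O(\eta)+o(1))\,G.$$
For these $n$, the test of Lemma 3.5 has regret at most $(1+O(\epsilon)+o(1))Q(\beta_n)$. Letting $\epsilon,\eta\to0$ in Lemma 3.6 gives $R\le(1+o(1))G$. In particular $R=o(K\beta_N)$, so Lemmas 3.3 and 4.1 give the matching lower bound. ∎

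Theorems 3.1 and 4.2 together determine $R(N,K)$ up to a factor $1+o(1)$ whenever $N\to\infty$ and $K\gg N^\gamma$, however large $K$ is.

## 5 Classical Case

Now let the player flip any bandit at any time. Put $B=\min_ip_i$. The optimal Bayesian regret $R_{\rm cl}(N,K)$ is the least expected loss minus $K\,\mathbb EB$. Note that $NF(B)$ converges in distribution to a standard exponential variable $Y$.

**Theorem 5.1 (The classical staircase).** *In regime $j$,*
$$\frac{R_{\rm cl}(N,K)}N\to j+\int_0^\infty e^{-y}g_j(\Lambda(y))\,dy.$$
*In particular, for uniform $F$ and non-integer $\alpha>2$, we have $R_{\rm cl}(N,\lfloor N^\alpha\rfloor)\sim(\lfloor\alpha\rfloor-1)N$.*

For Bernoulli bandits in these regimes, this closes the gap between the bounds of [1] and identifies the constant.

*Proof of the lower bound.* Let $\tau_i$ be the number of flips of bandit $i$. Let $b_i\le b_i'$ be the two smallest means among the other bandits. Write $*$ for the best bandit and $B'$ for the second smallest mean overall. Since $\sum_i\tau_i=K$ and $b_i'\ge B'$,
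$$\begin{aligned}\sum_i(p_i-B)\tau_i&=\sum_{i\ne*}(p_i-B')\tau_i+(B'-B)(K-\tau_*)\\&\ge\sum_i\big[(p_i-b_i')^+\tau_i+(b_i-p_i)^+(K-\tau_i)\big].\end{aligned}$$

Condition on the strategy's randomness and on the means and flip sequences of all bandits other than $i$. Then $\tau_i$ is a deterministic rule for bandit $i$, so Lemma 3.4 bounds the $i$th term. We have $NF(b_i)\to Y$ in distribution and $b_i'\to0$ in probability. By (3) and Fatou's lemma, each term has expectation at least $j+\mathbb Eg_j(\Lambda(Y))-O(1/S)-o(1)$, uniformly in $i$. Let $S\to\infty$. ∎

The matching strategy sets each bandit aside after $j$ early heads. It estimates $B$ from the others, and then decides which bandits deserve one more head. The details are in Appendix A.3.

## 6 Conclusion and Future Work

For polynomial horizons beyond $N^{1+1/m}$, the cost of learning the means is asymptotically constant between consecutive thresholds $K=N^{1+j/m}$. Each threshold adds one head per bandit tried. The online and classical problems have the same thresholds, and their jumps are different averages of the same function $g_j$.

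### 6.1 Future Work

Our results give no rate for the $o(N)$ terms, and they do not cover $K=O(N^{1+1/m})$. Theorem 3.1 holds for each fixed $j$, so it remains to determine how fast $j$ can grow before neighboring steps merge. We have also not proved a classical counterpart of Theorem 4.2.

## A Proofs of statements in Sections 3–5

Define
$$D(x,y)=x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{1-v}{y+v(x-y)}\,dv.$$
Chernoff's bound gives $\Pr_p(H_t\ge tx)\le e^{-tD(x,p)}$ for $x\ge p$, and the same bound on $\Pr_p(H_t\le tx)$ for $x\le p$. We use the following elementary inequalities.

- (D1) $\dfrac{(x-y)^2}{2\max(x,y)}\le D(x,y)\le\dfrac{(x-y)^2}{2\min(x,y)}$.
- (D2) $D(b+s\Delta,b)\ge s^2D(b+\Delta,b)$ for $\Delta\ge0$ and $0\le s\le1$.
- (D3) $D(x,p)\ge D(x,b)+D(b,p)$ for $p\le b\le x$.
- (D4) $D(x,y)\ge(\sqrt x-\sqrt y)^2$.

The first two follow from the integral. In (D3) the two sides differ by $(x-b)\log(b/p)$. For (D4), use $\log(x/y)\ge2(1-\sqrt{y/x})$.

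### A.1 Proof of Lemma 3.5

Define *checkpoints* by $t_1=1$ and $t_{i+1}=\lceil(1+\epsilon)t_i\rceil$. There are $O_\epsilon(\log K)$ of them up to $K$. Let $\sigma$ be the first checkpoint $t\le K$ at which
$$H_t>bt\quad\text{and}\quad tD(H_t/t,b)\ge\log(K^{1+\epsilon}/t).$$
If there is none, let $\sigma=\infty$.

For $p\le b$, Chernoff's bound with (D3) and (D1) gives
$$\Pr\nolimits_p(\sigma=t)\le tK^{-1-\epsilon}e^{-t(b-p)^2/(2b)}.$$
Summing over checkpoints proves the first bound in (a). The second follows because $F'$ is bounded and $\int_0^bt(b-p)e^{-t(b-p)^2/(2b)}\,dp\le b$.

Now let $p=b+\Delta>b$. Write $D=D(p,b)$ and
$$t^*=\frac{1+\log^+(KD)+\epsilon\log K}{(1-\epsilon)^2D}.$$
At a checkpoint $t\in[t^*,K]$ we have $t\ge1/D$. So by (D2), the stopping condition holds whenever $H_t/t\ge p-\epsilon\Delta$. Chernoff's bound and (D1) then give $\Pr_p(\sigma>t)\le e^{-t\epsilon^2\Delta^2/(2p)}$.

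Every integer $s\ge1$ has a checkpoint in $(s/(1+\epsilon),s]$. Summing $\Pr_p(\sigma>s)$ over $0\le s<K$ gives
$$\mathbb E_p\min(\sigma,K)\le(1+\epsilon)t^*+1+\frac{4p}{\epsilon^2\Delta^2}.$$
Since $\Delta/D\le2p/\Delta$ and $\Delta\le p/\Delta$, we obtain
$$C(p)\le(1+O(\epsilon))\frac\Delta D\big(\log^+(KD)+\epsilon\log K\big)+O_\epsilon(p/\Delta).\tag{6}$$
We consider three ranges of $\Delta$.

*Range 1: $\Delta\le\sqrt{b/K}$.* Here $p\le2b$, so $F'(p)=O(b^{m-1})$. The trivial bound $C(p)\le K\Delta$ shows that this range contributes $O(b^m)$ to $\int C\,dF$.

*Range 2: $\sqrt{b/K}<\Delta\le\epsilon b$.* By (D1), $\Delta/D\le2(1+\epsilon)b/\Delta$ and $KD\le K\Delta^2/b$. Also,
$$\int_{\sqrt{b/K}}^b\log\frac{K\Delta^2}b\,\frac{d\Delta}\Delta=\frac14\log^2(Kb),\qquad\int_{\sqrt{b/K}}^b\frac{d\Delta}\Delta=\frac12\log(Kb).$$
By (6), this range contributes at most
$$(1+O(\epsilon))\,\frac b2\Big(\sup_{[b,(1+\epsilon)b]}F'\Big)\log^2K+O_\epsilon(b^m\log K).$$
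For small $b$, the supremum is at most $(1+O(\epsilon))\,mF(b)/b$.

*Range 3: $\Delta>\epsilon b$.* Here $p/\Delta=O_\epsilon(1)$ and $D\le\log(1/b)\le\log K$. So (6) gives $C(p)=O_\epsilon(\log K)$, which completes the proof of (b). The part of this range below $b^\epsilon$ contributes $O_\epsilon(b^\epsilon\log K)$, which completes the second bound in (c).

For $p\ge b^\epsilon$ and small $b$, we have $D\ge p\big((1-\epsilon)\log(1/b)-1\big)$ and $\log^+(KD)\le(1+\epsilon)\log K$. Substituting in (6) gives the first bound in (c). ∎

### A.2 Proof of Lemma 4.1

Let $d(p,q)$ be the Kullback–Leibler divergence between coins of means $p$ and $q$. We use a standard change-of-measure inequality (see [7, Lemma 1]). For a bounded stopping time $\tau$ and an event $E$ determined at time $\tau$,
$$d(p,q)\,\mathbb E_p\tau\ge d\big(\Pr\nolimits_p(E),\Pr\nolimits_q(E)\big)\ge\Pr\nolimits_p(E)\log\frac1{\Pr_q(E)}-\log2.$$

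Let $\tau\le K$ be an optimal rule and let $E=\{\tau\le K/2\}$. By Lemma 3.5, its regret is $O(\log^2K)$. Fix a small $\epsilon>0$. Given $p=b+\Delta>b$, put $\delta=\epsilon\min(\Delta,b)$.

The interval $[b-2\delta,b-\delta]$ has $F$-measure $\Omega(b^{m-1}\delta)$. At each point $q$ of it, the regret is at least $\delta K\Pr_q(E)/2$. Since $b=K^{-o(1)}$, some $q$ in the interval satisfies
$$\Pr\nolimits_q(E)\le\frac{O(\log^2K)}{K\delta^2b^{m-1}}=\frac{K^{o(1)}}{K\min(\Delta,b)^2}.$$
If $\Pr_p(E)<1-\epsilon$, then $\mathbb E_p\tau\ge\epsilon K/2$. Otherwise we apply the change of measure. In either case, uniformly in $p$,
$$\mathbb E_p\tau\ge\min\left\{\frac{\epsilon K}2,\ \frac{(1-\epsilon)\log(K\min(\Delta,b)^2)-o(\log K)}{d(p,q)}\right\}.\tag{7}$$
We use this on two disjoint ranges. On both, the lower bound we derive for the second entry is $o(K)$, so the first entry can be ignored.

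First let $p\ge\epsilon$. Since $q\in[b/2,b]$,
$$d(p,q)\le p\log\frac1q+\log\frac1{1-q}=(1+o(1))\,p\log\frac1b.$$
This range has probability $1-O(\epsilon)$, and $\Delta/p\to1$ on it. By (7), it contributes at least $(1-O(\epsilon)-o(1))\log K/\log(1/b)$ to the regret.

Next let $K^{-1/2+\epsilon}\le\Delta\le\epsilon b$. Then $\log(K\Delta^2)\ge2\epsilon\log K$, and
$$d(p,q)\le\frac{(p-q)^2}{2q(1-p)}\le(1+O(\epsilon))\frac{\Delta^2}{2b}.$$
By (7), this range contributes at least
$$(1-O(\epsilon)-o(1))\,mF(b)\int_{K^{-1/2+\epsilon}}^{\epsilon b}2\log(K\Delta^2)\,\frac{d\Delta}\Delta.$$
The integral equals $\frac12\big(\log^2(K\epsilon^2b^2)-4\epsilon^2\log^2K\big)$, and $\log(K\epsilon^2b^2)\sim\log K$. Add the two contributions and let $\epsilon\to0$. ∎

### A.3 Proof of the upper bound in Theorem 5.1

Fix $S>j$, and put $\delta=\frac1{2m(j+1)}$ and $T=\lceil N^\delta\rceil$. Take $N$ large enough that $T\ge S$. To *screen* a bandit is to continue flipping it until it has $j+1$ heads or $T$ flips in total. It *passes* if $H_T\le j$. The strategy is as follows.

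1. Flip each bandit until it has $j$ heads or $S$ flips. If it has $j$ heads, *park* it and record its $j$-word.
2. Screen the unparked bandits, and let $A_1$ be the set that pass. Estimate the mean of each member by its frequency of heads in fresh flips, continued until $\lceil\log^2N\rceil$ heads appear. Let $\hat B$ be the smallest estimate.
3. Screen each parked bandit whose word $u$ has $P(u)\le\lambda_j(\hat B)$. Let $A$ be the set of all bandits that have passed.
4. Put $\ell=\log(2NK^2)$, and flip the surviving members of $A$ once each per round. Let $\bar p_i$ be the frequency of heads in this step. After round $t$, drop $i$ if $\sqrt{\bar p_i}$ exceeds the smallest surviving value by more than $2\sqrt{\ell/t}$. If $A$ is empty, flip any bandit.

Let $B_1$ and $B_A$ be the smallest means in $A_1$ and $A$. A minimum over an empty set is taken to be $1$. For the analysis, let steps 1–3 run to completion even if the flips run out. The regret is then at most
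$$\mathbb E[\text{heads in steps 1–3}]+K\,\mathbb E(B_A-B)+\mathbb E[\text{regret of step 4 against }B_A].\tag{8}$$

*The estimate.* By (1), $\mathbb E|A|=O(N^{1-\delta})$. A bandit of mean $p$ belongs to $A_1$ with probability at least $1-Tp$. Hence $\Pr(B_1=B)\to1$, and
$$\Pr(B_1>x)\le e^{-NF(x)/2}\quad\text{for }x\le\frac1{2T}.\tag{9}$$
Since $NF(1/(2T))=\Omega(N^{3/4})$, every moment of $N^{1/m}B_1$ is bounded. Chernoff's bound and a union bound show that all the estimates have relative error $o(1)$ with probability tending to $1$. So $\hat B/B_1\to1$ in probability.

Now use (3) and the bound $\lambda_i(x)=O(Kx^{m+i+1})$. They show that:

- $(\lambda_j(B_1),\lambda_j(\hat B))\to(\Lambda(Y),\Lambda(Y))$ in distribution;
- $\lambda_j(B_1)$ is uniformly integrable;
- $\mathbb E\lambda_{j+1}(B_1)=O(N^{-1/m})$.

The same holds for the versions $B_1^-$ and $\hat B^-$ computed with one given bandit left out. These are independent of that bandit, and they equal $B_1$ and $\hat B$ when it is not in $A_1$.

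*The first two terms of (8).* Let $U$ be the set of $j$-words of length at most $S$. Apart from estimation, a bandit costs $j$ heads if it is never screened, and at most $j+1$ otherwise. Estimation costs $O(N^{1-\delta}\log^2N)$. So the first term is at most
$$N\Big(j+O(1/S)+\sum_{u\in U}P(u)\Pr\big(P(u)\le\lambda_j(\hat B^-)\big)\Big)+o(N).$$

For the second term, note that $B_A-B\le\sum_{i\notin A}(B_1-p_i)^+$. A bandit outside $A$ either stays parked or begins with a $(j+1)$-word of length at most $T$. There are at most $T^{j+1}$ such words. So the second term is at most
$$N\sum_{u\in U}\mathbb E\big[\lambda_j(B_1^-)\,1_{P(u)>\lambda_j(\hat B^-)}\big]+NT^{j+1}\,\mathbb E\lambda_{j+1}(B_1^-).$$
The last summand is $O(N^{1-1/(2m)})$. Since $\Pr(\Lambda(Y)=P(u))=0$ for each $u$, the first two terms of (8) total at most
$$N\Big(j+\mathbb E\sum_{u\in U}\min\{P(u),\Lambda(Y)\}+O(1/S)+o(1)\Big).\tag{10}$$

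*The third term of (8).* By (D4), with probability at least $1-1/K$ we have $|\sqrt{\bar p_i}-\sqrt{p_i}|\le\sqrt{\ell/t}$ for all $i\in A$ and all rounds $t\le K$. The complementary event costs at most $1$.

On the good event, the best member of $A$ is never dropped. A member with gap $\Delta_i=p_i-B_A>0$ has $\sqrt{p_i}-\sqrt{B_A}\ge\Delta_i/(2\sqrt{p_i})$. It is therefore dropped within $64\ell p_i/\Delta_i^2+1$ rounds, and costs at most
$$1+\min\{K\Delta_i,\ 64\ell p_i/\Delta_i\}.$$
The terms $1$, together with the members having $p_i\ge2B_A$, contribute $O(\ell\,\mathbb E|A|)=o(N)$.

For the remaining members, put $x=(\log^2N/N)^{1/m}$. By (9), $\Pr(B_A>x)=o(1/K)$, so that event is negligible. When $B_A\le x$, the remaining cost is at most the sum of
$$\min\{K(p_i-p_l),\ 128\ell x/(p_i-p_l)\}$$
over all pairs of bandits with $p_l<p_i\le2x$. The expectation of this sum is at most
$$N^2F(2x)\cdot O(x^{m-1})\int_0^{2x}\min\left\{K\Delta,\frac{128\ell x}\Delta\right\}d\Delta=O(N^2x^{2m}\ell\log K)=O(\log^6N).$$

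Thus the third term of (8) is $o(N)$. The sum in (10) is at most $g_j(\Lambda(Y))$, and letting $S\to\infty$ completes the proof. ∎
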